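# A SUPERPOLYNOMIAL LOWER BOUND FOR "LEAST-SQUARES" REGISTRATION OF IMAGES OF DIFFERENT CARDINALITIES UNDER ROTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zikan's algorithm registers two planar images by turning one of them about the origin and collecting the optimal matchings. For two images of $k$ points each, $k(k-1)$ matchings are now known to suffice. We show that no polynomial bound holds when a smaller image is matched one-to-one into a larger one. We construct unweighted images of at most $n$ points for which one turn about the origin requires $n^{\Omega(\log n/\log\log n)}$ matchings and passes through as many local minima. Under the Exponential Time Hypothesis, no algorithm solves this rotation problem exactly in polynomial time. The translation and the scale are fixed throughout.

## 1. Background of the Problem

Two images of the same scene seldom have the same number of points. Suppose that a planar pattern is rotated about a known center, disturbed by noise, and mixed with spurious points. We wish to find the rotation, and the one-to-one matching of the pattern into the observed image, with the least sum of squared distances.

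ZIKAN [13] solved the problem without spurious points by parametric linear programming. His algorithm goes once around the origin, lists the optimal matchings, and keeps the best. He reported the belief that the number of pivots is quadratic, and stated that the approach extends to images of different cardinalities. We ask whether such an extension can be efficient.

Two results suggest that it can. BHATTACHARJEE, CAMPBELL, and SHOME [2] recently proved that $k(k-1)$ matchings suffice for a full turn when both images have $k\ge2$ points. This gives a polynomial algorithm; for partial matching at a given translation they use branch-and-bound. ROTE [11] proved that at most $k(n-k)+1$ matchings occur when $k$ points are matched into $n$ points and are *translated* along a line. (For translations in the whole plane, see BEN-AVRAHAM et al. [1].) Thus rotation alone, and unequal cardinality alone, each give a quadratic bound. We know of no earlier superquadratic example for the two together.

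For assignment problems with *arbitrary* costs linear in a parameter, $n^{\Omega(\log n)}$ breakpoints are possible. This follows from the shortest path examples of CARSTENSEN [3] and MULMULEY and SHAH [9]; see also GAJJAR and RADHAKRISHNAN [5] and HRUBEŠ and YEHUDAYOFF [6]. The bound of [2] shows that costs which come from a rotation are far more restricted.

We borrow from those examples the plan of treating the parameter digit by digit. Networks that count go back to ZADEH [12], and DISSER and SKUTELLA [4] used them for hardness proofs. Our electrical language is that of MINTY [8]. Obtaining hardness from a single square in the objective is in the spirit of PARDALOS and VAVASIS [10].

As in [13], points are complex numbers. For images $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$ and $\mathbf B=(\mathbf b_1,\dots,\mathbf b_k)$ with $k\le n$, define

$$E(\theta)=\min_\pi\sum_{j=1}^k|\mathbf a_{\pi(j)}-e^{\mathrm i\theta}\mathbf b_j|^2. \tag{1-1}$$

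As in [1] and [11], the *matching* $\pi$ ranges over all injections. For $k=n$, minimizing $E$ is problem (1-4) of [13]. A *set of representatives* is a set of matchings that contains an optimal one for every $\theta$.

**Theorem 1.** *There is a constant $C>0$ with the following property. For every sufficiently large $n$ there are two images, each consisting of at most $n$ distinct rational points, such that $E$ has at least $n^{C\log n/\log\log n}$ local minima on the circle, and every set of representatives has at least that many members.*

Theorem 1 is unconditional and applies to every method that lists the matchings of a full turn. For other methods we use the *Exponential Time Hypothesis* of IMPAGLIAZZO and PATURI [7]. It implies that satisfiability of 3-CNF formulas with $M$ variables cannot be decided in time $2^{o(M)}$.

**Theorem 2.** *Assume the Exponential Time Hypothesis. Then no algorithm decides, for rational images and a rational number $E'$, whether $\min_\theta E(\theta)\le E'$ in time $\ell^{o(\log\ell/\log\log\ell)}$, where $\ell$ is the binary length of the input.*

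Sections 2 and 3 construct a flow network with one parameter. Section 4 turns the network into two images, and the parameter into the angle.

## 2. On Parametric Networks

A *network* is a directed multigraph with a distinguished node, the *ground*. Each edge $e$ has a *range* $[L_e,R_e]$, a convex function $f_e$ on that range, and a *slope* $s_e$. The ends of the range are distinct integers with $L_e\le0\le R_e$. The *size* of the network is $U=\sum_e(R_e-L_e)$.

A *circulation* is an integer flow $x$ within the ranges that is conserved at every node other than the ground, and hence also at the ground. Define

$$F(t)=\min_x\sum_e\bigl(f_e(x_e)-ts_ex_e\bigr), \tag{2-1}$$

where the minimum is over circulations. The function $F$ is concave.

Give each node $v$ a *potential* $p_v$, with potential $0$ at the ground. The *drop* of an edge from $u$ to $v$ is $p_u-p_v$. The edge is *in equilibrium* if $x_e$ minimizes $f_e(x)-ts_ex-(p_u-p_v)x$ over its range.

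**Lemma 3.** *A circulation for which every edge is in equilibrium attains $F(t)$.*

**Proof:** Add the minimized expressions. The terms $(p_u-p_v)x_e$ sum to zero for every circulation. □

We mainly use three kinds of edges. Only the first can have nonzero slope.

A *battery* of rating $\kappa$ and slope $s$ has range $[-\kappa,\kappa]$ and $f=0$. It is in equilibrium with any flow in its range if the potential rises along it by $st$. A *wire* is a battery of slope $0$.

A *valve* of capacity $\kappa$ and threshold $\mu$ has range $[0,\kappa]$ and $f(x)=\mu x$. It is in equilibrium if it is full and its drop is at least $\mu$, or if it is empty and its drop is at most $\mu$.

A *switch* of rating $\kappa$ and gain $D$ joins a left node to a right node. Its *high end* is the right node if $D>0$, and the left node otherwise. It is directed from the high end to the low end, has range $[-\kappa,3\kappa]$, and has $f(x)=|D|\max(0,x-\kappa)$.

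Switches are used as follows. Let $\beta\in\{0,1\}$. Superimpose a current $z$ from left to right, where $|z|\le\kappa$, and a *control current* $2\kappa\beta$ from the high end to the low end. Then the switch is in equilibrium if the potential rises from left to right by $D\beta$, and its cost is

$$|D|\kappa\beta-zD\beta. \tag{2-2}$$

Next we define the digits of $t$. Fix positive integers $m,d$ and put $N=2^m$ and $M=md\ge2$. Let $Z\ge16N$ be an integer, to be chosen later, and put $\eta_l=Z^{-8^l}$. Then

$$N\sum_{i>l}\eta_i\le\eta_l/8\qquad(l\ge0). \tag{2-3}$$

The *marks* of level $l$ are the numbers $(r-\frac12)\eta_l$ for $r=1,\dots,N-1$. Starting from $\tau_1=t$, define for $l=1,\dots,d$

$$j_l=\text{the number of marks of level }l\text{ below }\tau_l,\qquad\tau_{l+1}=\tau_l-j_l\eta_l. \tag{2-4}$$

Each *digit* $j_l$ has $m$ binary places, so $t$ has $M$ *bits*. The bit in place $2^r$ of $j_l$ has *weight* $2^r\eta_l$.

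Call $t$ *clear* at level $l$ if $\tau_l$ is at distance at least $\eta_l/8$ from every mark of that level. Call $t$ *good* if $|t|\le1$ and $t$ is clear at all $d$ levels. The $2^M$ numbers $\sum_{l=1}^dj_l\eta_l$ with $j_l\in\{0,\dots,N-1\}$ are the *samples*.

**Lemma 4.** *(a) Every sample is good, has the indicated digits, and has $\tau_{d+1}=0$. Between any two samples lies a point that is not good.*

*(b) If $|t|\le1$ and $t$ is not good, then for some $l\le d$ it lies in an interval of length $\eta_l/4$ whose ends are good and satisfy $|\tau_{d+1}|\ge\eta_l/4$.*

**Proof:** Consider a number $\sum_{i<l}j_i\eta_i+\tau$ with $0\le\tau\le N\eta_l$. By (2-3) it lies in $[0,1]$, its first digits are $j_1,\dots,j_{l-1}$, and it is clear at those levels. This gives the first claim of (a). If two samples first differ at level $l$, where the smaller has digit $j_l$, take $\tau=(j_l+\frac12)\eta_l$ for the second claim.

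For (b), let $l$ be the first level at which $t$ is not clear, and let $(r-\frac12)\eta_l$ be the offending mark. Take the two numbers with $\tau=(r-\frac12\pm\frac18)\eta_l$. They are clear through level $l$, and have $|\tau_{l+1}|=3\eta_l/8$. By (2-3), $|\tau_i|\ge\eta_l/4\ge2N\eta_i$ for all $i>l$. Hence they are clear at the remaining levels. □

## 3. A Network That Reads the Digits of Its Parameter

Our main component is the *generator*. A generator of *strength* $\pm c$ for a bit $\beta$ is attached to one outside node and delivers $\pm c\beta$ units of flow to it. It uses $O(M)$ generators for earlier digits, of strength $O(c+N)$. The essential point is that $c$ and $N$ are added, not multiplied. Each digit multiplies the number of samples by $N$, while the size contains only a fixed power of $N$.

The network consists of *blocks* of three types: generators, balancers, and clause blocks. Each block has a *level* and a *scale* $\sigma>0$. A generator for a bit of $j_l$ has level $l$. The generators attached to a block are its *children*, and they have lower levels.

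The graph and the ranges will not depend on $Z$ or on the scales. We may therefore let $U$ be the size of the finished network and put $Z=4^{2M+2}U$. Scales obey the rule

$$\text{a child of level }i\text{ of a block of scale }\sigma\text{ has scale }Z^2\sigma/\eta_i. \tag{3-1}$$

The network does not depend on $t$. As we describe it, we also specify flows and potentials for every good $t$.

A *lane* is a path running from left to right. The lanes of a block are numbered upward by consecutive integers $q\in[0,U]$. Lane $q$ has a rating $\kappa_q$, which is also the rating of its batteries and switches. Apart from control currents, it carries a current of absolute value at most $\kappa_q$.

A *section* consists of one node from each lane. It has *tilt* $g$ and *offset* $h$ if its node in lane $q$ has potential $\sigma qg+h$.

**The fold.** Let $\beta$ be a bit of $j_i$ with weight $\Delta$, and put $\mu=\Delta-\eta_i/2$. A *fold* for $\beta$ has a sign $\nu=\pm1$ and a height $K$. It starts at a section $(u_q)$ of tilt $g$ and offset $h$, and changes the tilt to $g'=g-\nu\Delta\beta$. It requires

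$$\nu g\ge\mu\ \text{ if }\beta=1,\qquad\nu g\le\mu\ \text{ if }\beta=0, \tag{3-2}$$

and, for every lane,

$$\sigma q\Delta<K,\qquad|\sigma qg'+h|\le K/2. \tag{3-3}$$

Continue lane $q$ by a switch of gain $2K$ from $u_q$ to a new node $u'_q$. Continue it further by a switch of gain $-K-\nu\sigma q\Delta$ to a new node $u''_q$. Both switches are controlled by $\beta$, so the potentials are as follows.

| section | tilt | offset |
|---|---|---|
| $u$ | $g$ | $h$ |
| $u'$ | $g$ | $h+2K\beta$ |
| $u''$ | $g'$ | $h+K\beta$ |

Both high ends are at $u'_q$. We must therefore supply $4\kappa_q\beta$ units to $u'_q$, and remove $2\kappa_q\beta$ units from each of $u_q$ and $u''_q$. Put $\kappa=\sum_q\kappa_q$.

Join consecutive nodes of the section $u'$ by valves of threshold $\sigma\mu$, directed downward if $\nu=1$ and upward if $\nu=-1$. Attach a generator for $\beta$ of strength $4\kappa$ to the first node of this chain. The capacity of each valve is the sum of $4\kappa_q$ over the lanes after it in the chain.

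Join the nodes of the section $u$ by a chain with the same direction and thresholds. Attach a generator for $\beta$ of strength $-2\kappa$ to its last node. Here the capacity of each valve is the sum of $2\kappa_q$ over the lanes before it.

Finally, lead a valve of capacity $2\kappa_q$ and threshold $K/2$ from each $u''_q$ to the ground.

Let all these valves be full if $\beta=1$ and empty if $\beta=0$. This provides exactly the required control currents. The chain valves have drop $\nu\sigma g$, so they are in equilibrium by (3-2). The ground valves are in equilibrium by (3-3).

**The generator.** Let $\varphi(j)$ be one of the binary places of $j$; note that $\varphi(0)=0$. We build a generator for $\varphi(j_l)$ of strength $\pm c$ and scale $\sigma$. Put

$$V=\sigma\eta_l/16,\qquad\lambda(j)=\pm2V\varphi(j),$$

where $\pm$ always denotes the sign of the strength.

There are lanes $0,\dots,c+1$. The *outer* lanes $0$ and $c+1$ have rating $2N$ and carry the currents $-2j_l$ and $2j_l$, respectively. Each *inner* lane has rating $1$ and carries $\pm\varphi(j_l)$. From left to right, the generator has six parts.

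(a) Lane $q$ begins at the ground with a battery of slope $\sigma q$. This gives tilt $t$ and offset $0$.

(b) Apply a fold of sign $+1$ for each bit of $j_1,\dots,j_{l-1}$, in order of decreasing weight. The tilt becomes $\tau_l$. The outer lanes end here.

(c) For $r=1,\dots,N-1$, continue every inner lane by a switch of gain $\lambda(r)-\lambda(r-1)$, controlled by the indicator of $j_l\ge r$. The $c$ switches of stage $r$ share one control current, which passes through $c+1$ valves. The first valve leads from the end of lane $c+1$ to the high end of the switch in lane $c$. The next leads from the low end of that switch to the high end of the switch in lane $c-1$, and so on. The last leads to the end of lane $0$. These valves have capacity $2$ and threshold $\sigma(r-\frac12)\eta_l$. They are full if $j_l\ge r$ and empty otherwise. Together the stages take up the currents of the outer lanes, and add $\lambda(j_l)$ to the offset of the inner lanes.

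(d) Continue each inner lane $q$ by a battery of slope $-\sigma q$. The tilt becomes $\tau_l-t=-\sum_{i<l}j_i\eta_i$.

(e) Apply to the inner lanes a fold of sign $-1$ for each bit of $j_1,\dots,j_{l-1}$, again by decreasing weight. The tilt becomes $0$. Identify the ends of the inner lanes, which now have equal potentials.

(f) Continue with a single lane of rating $c$, carrying $\pm c\varphi(j_l)$. For each fold used in (b) or (e), with bit $\beta$ and height $K$, insert a switch of gain $-K$ controlled by $\beta$. Attach generators for $\beta$ of strengths $2c$ and $-2c$ to its high and low ends, respectively. The last node of the lane then has potential $\lambda(j_l)$. Join it to the outside node by the *output valve*, of capacity $c$ and threshold $V$. This valve points outward for positive strength and inward for negative strength. It carries $c\varphi(j_l)$.

The $r$-th fold of the block has height $K_r=4^{r+1}\sigma U$. There are at most $2M$ folds.

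**The balancer.** A balancer of level $l$ consists of parts (a), (b), and (c) with $c=0$. It has no output. The threshold of the single valve of stage $r$ is increased by a number $\xi_r$, chosen below, with

$$|\xi_r|\le\sigma\eta_l/8. \tag{3-4}$$

**The clause block.** Take a 3-CNF formula, possibly empty, whose variables are the $M$ bits and whose clauses are distinct. Put $\eta=\eta_{d+1}$. Each clause gets a block of level $d+1$ and scale $\eta$, with a single node. Attach a generator of strength $1$ for each negated variable of the clause, and one of strength $-1$ for each unnegated variable.

If $r$ variables are negated, the node receives $r$ units when the clause is false, and at most $r-1$ otherwise. Send this flow to the ground by an edge with range $[-3,3]$, slope $0$, and $f(x)=\eta\max(0,x-r+1)$. Give the node potential $\eta$ if the clause is false, and $0$ otherwise. The edge is in equilibrium, and it costs $\eta$ or $0$ accordingly.

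The whole network consists of the clause blocks and one balancer of each level $1,\dots,d$, together with all their descendants. We call the clause blocks and balancers *roots*. Every child is a separate copy.

A block has at most $8M$ children, each of absolute strength at most $4(c+4N)$. Hence $c+6N$ grows by a factor of at most $4$ per generation, and there are at most $d$ generations below a root. There are $O(M^3)$ roots. A block has $O((M+N)(c+2))$ edges, with ranges of length $O(c+N)$. Consequently,

$$U=2^{O(m+d\log M)}. \tag{3-5}$$

**Lemma 5.** *For good $t$, the specified flow attains $F(t)$. The edges of a generator or balancer of level $l$, without its descendants, cost*

$$(c+1)\sigma\,(j_l^2\eta_l-2j_l\tau_l)+\sum_{i\le l}\psi_i(j_i). \tag{3-6}$$

*The functions $\psi_i$ do not depend on $t$, vanish at $0$, and satisfy $|\psi_i|\le2U'Z\sigma$, where $U'$ is the size of the block. For a balancer, $\psi_l(j)=2\sum_{r\le j}\xi_r$.*

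**Proof:** The flow is conserved by construction. We check the remaining hypotheses of Lemma 3.

Consider the fold in (b) for place $2^r$ of $j_i$. Let $J$ be the part of $j_i$ in higher places. The incoming tilt is $\tau_i-J\eta_i$, and the bit is $1$ exactly when $j_i\ge J+2^r$. So (3-2) follows from (2-4).

In (e), $-g$ is the total weight of the nonzero bits not yet treated. It is at least $\Delta$ if the current bit is $1$. Otherwise it is at most $\Delta-\eta_i+\eta_i/8$. So (3-2) holds here too.

All tilts have absolute value at most $2$, and $2V\le\sigma$. At the $r$-th fold, therefore,

$$|\sigma qg'+h|\le3\sigma U+\sum_{r'<r}K_{r'}\le K_r/2.$$

Since $\Delta\le1$, condition (3-3) follows. The same estimate bounds all potentials, gains, and thresholds of the block by $3K_{2M}\le Z\sigma$ in absolute value.

In (c), the offset of an inner lane after stage $r$ exceeds that of the outer lanes by $\lambda(\min(j_l,r))$. Thus every valve of (c) has drop within $2V=\sigma\eta_l/8$ of $\sigma\tau_l$. Since $t$ is clear at level $l$, these valves are in equilibrium. In a balancer the drop is exactly $\sigma\tau_l$, and (3-4) gives the same conclusion.

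An output valve is in equilibrium whenever its outside node has potential in $[-V,V]$. If the parent has scale $\sigma'$, then (3-1) gives $V=Z^2\sigma'/16\ge Z\sigma'$, which suffices. Lemma 3 now applies.

For the cost, observe that each battery and switch contributes minus its lane current times the rise of potential along it. By (2-2), a switch also contributes $|D|\kappa\beta$. Contributions of the first kind telescope. On the outer lanes they total $-2j_l(c+1)\sigma\tau_l$. On the inner lanes and the lane of (f) they total $-2cV\varphi(j_l)$.

The valves of (c) cost $(c+1)\sigma\eta_lj_l^2$, plus $2\sum_{r\le j_l}\xi_r$ in a balancer. Every remaining term is a constant times a bit or an indicator of $j_l\ge r$. Its absolute value is at most $Z\sigma$ times the length of the range of its edge. Collecting terms by digit gives (3-6). □

It remains to choose the scales of the balancers and the numbers $\xi_r$.

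**Proposition 6.** *These choices can be made so that $G(t)=F(t)+t^2$ has the following properties.*

*(a) If $t$ is good, then $G(t)=\tau_{d+1}^2+\eta\cdot(\text{the number of false clauses})$.*

*(b) If $|t|\le1$ and $t$ is not good, then $G(t)\ge\eta$.*

*(c) If $|t|\ge1$, then $G(t)\ge|t|/2$.*

*The network has rational data and can be computed in time $2^{O(m+d\log M)}$.*

**Proof:** Treat the balancers in the order $l=d,\dots,1$, giving the balancer of level $l$ a scale at most $\eta_l$. By (3-1), a root of level $l'>l$ and all its descendants then have scales at most

$$\eta_{l'}\prod_{i=1}^{l'-1}\frac{Z^2}{\eta_i}\le\eta_{l'}^{1/2}\le\eta_l^4. \tag{3-7}$$

These blocks are already fixed when we reach level $l$. They include every block of level at least $l$ except the current balancer.

The sum $S$ of $(c+1)\sigma$ over the generators of level $l$ is thus at most $U\eta_l^4\le\eta_l/2$. Give the balancer the scale $\eta_l-S$.

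Let $\Psi$ be the sum of the functions $\psi_l$ of all other blocks, and put $\xi_r=(\Psi(r-1)-\Psi(r))/2$. Lemma 5 and (3-7) give $|\xi_r|\le2Z^2\eta_l^4\le\eta_l^2/16$. Hence (3-4) holds, and all the functions $\psi_l$ cancel.

For good $t$, the generators and balancers now cost in total

$$\sum_{l=1}^d\eta_l(j_l^2\eta_l-2j_l\tau_l)=\sum_{l=1}^d(\tau_{l+1}^2-\tau_l^2)=\tau_{d+1}^2-t^2.$$

Adding the clause edges proves (a).

For (b), take the interval of Lemma 4(b). At its ends, $G\ge\eta_l^2/16$. The concave function $F$ lies above its chord, and $t^2$ lies at most $\eta_l^2/64$ below its chord. Hence $G(t)\ge3\eta_l^2/64\ge\eta$.

All scales are at most $\eta_1$, so $F$ has Lipschitz constant at most $U^2\eta_1\le1/2$. Since $F(0)\ge0$ by (a), this proves (c).

Finally, all numbers have binary length polynomial in $8^d\log Z$. With (3-5), this gives the time bound. □

## 4. The Images

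Put $\omega=\eta/10$. The passage from the network to the images has four steps.

**CONSTRUCTION**

STEP 1: *Draw the network on the integer grid, with all connections to the ground on one horizontal line.*

STEP 2: *Widen certain gaps of the grid, and place it far from the origin.*

STEP 3: *Put points of $\mathbf A$ at the nodes, and points of $\mathbf B$ near the midpoints of the edges.*

STEP 4: *Add one distant point to each image.*

**Step 1.** Give every edge at the ground its own endpoint, called a *terminal*. Flow need not be conserved at terminals. Any other node may be replaced by a tree of wires of rating $U$ without changing $F$.

We draw from left to right, maintaining a vertically ordered list of paths of wires, called *strands*. The following moves suffice:

- begin or end a strand;
- insert an edge in a strand, as a horizontal unit segment;
- join two neighboring strands by an edge, as a vertical unit segment;
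- join a strand at height $1$ to a terminal at height $0$, by a vertical unit segment.

Between moves, the strands can be brought to any integer heights in the same order. First raise those that must rise, from the top down. Then lower the others, from the bottom up. Use a new grid column for each. Thus every move can be given the heights and the free space it needs.

To draw a block, first draw its children one after another, each leaving one strand beyond its output valve. Every child is attached to what is then the top or the bottom lane. Order the strands of the children so that the lanes can begin between these two groups, with the children needed first lying nearest.

Now draw the block itself. Join each child's strand to its lane by a wire when it is needed, and end that strand. All other connections join neighboring lanes or lead to the ground. A stage of (c) is drawn from the top lane down if its high ends are on the left, and from the bottom lane up otherwise. The node of a clause block counts as one lane. The roots are drawn one after another.

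Draw the batteries of part (d) of a generator at consecutive heights in a single gap, between columns $i$ and $i+1$. Put $w_i=\sigma$ for this gap. Put $w_i=0$ for all gaps not used in this way. The drawing has size polynomial in $U$. Reversing edges where necessary, we let all horizontal edges point to the right.

We claim that there are numbers $\chi_v$, defined at the terminals as well, such that for every edge $e$ from $u$ to $v$,

$$s_e=\begin{cases}\chi_v-\chi_u-w_iy&\text{if }u=(i,y),\ v=(i+1,y),\\ \chi_v-\chi_u&\text{if }e\text{ is vertical.}\end{cases} \tag{4-1}$$

It suffices that the numbers $s_e+w_iy$ on horizontal edges, and $s_e$ on vertical edges, have signed sum zero around every cycle.

Edges at terminals are bridges, and so are the strands from children to parents. Hence a cycle stays within one block. The only nonzero numbers it can meet are in that block's part (d). There $s_e+w_iy=\sigma(y-q)$ is the same for all lanes, and the cycle crosses the gap equally often in both directions. This proves (4-1).

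**Step 2.** For integers $Q\ge1$ and $X_0\ge2$, put $X_{i+1}=X_i+1+Qw_i$. Place a nonterminal node $v=(i,y)$ at $\mathbf a_v=X_i+\mathrm iy$. Place a terminal $v=(i,0)$ at

$$\mathbf a_v=X_i+2\mathrm iQ\chi_v/X_i.$$

Define

$$\hat s_e=\frac{\operatorname{Im}(\overline{\mathbf a}_u\mathbf a_v)}{2Q},\qquad\hat\chi_v=\frac{\operatorname{Re}\mathbf a_v\,\operatorname{Im}\mathbf a_v}{2Q}.$$

Direct calculation gives $\hat s_e=\hat\chi_v-\hat\chi_u$ on vertical edges, and $\hat s_e=\hat\chi_v-\hat\chi_u-w_iy-y/Q$ on horizontal edges. Moreover, $\hat\chi_v=\chi_v$ at every terminal.

Compare this with (4-1). For a circulation $x$, all node terms cancel in $\sum_e(\hat s_e-s_e)x_e$, and only the terms $-yx_e/Q$ remain. Choose $Q$ so large that

$$\Bigl|\sum_e(\hat s_e-s_e)x_e\Bigr|\le\omega\quad\text{for every circulation }x. \tag{4-2}$$

Then choose $X_0$ so large that all terminals are within $1/4$ of the real axis.

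The midpoint of each edge is now strictly nearer to its two ends than to any other node. Indeed, all nodes lie on the lines $\operatorname{Re}z=X_i$. The closed disc with a horizontal edge as diameter meets these lines only at the ends of the edge, however wide the gap. For a vertical edge, the disc has radius at most $5/8$ and meets these lines only in the edge itself.

**Step 3.** Let $P$ be large and $\varepsilon>0$ small; they are fixed in Step 4. For each edge $e$ from $u$ to $v$, and each integer $r$ with $L_e<r\le R_e$, put into $\mathbf B$ the point

$$\mathbf b_{er}=\frac{\mathbf a_u+\mathbf a_v}{2}-\varepsilon c_{er}\frac{\mathbf a_v-\mathbf a_u}{2|\mathbf a_v-\mathbf a_u|^2}.$$

Here $c_{er}=f_e(r)-f_e(r-1)$, increased by $P$ if $v$ is a terminal and decreased by $P$ if $u$ is a terminal.

For each nonterminal $v$, put into $\mathbf A$

$$n_v=\sum_{e\text{ into }v}(-L_e)+\sum_{e\text{ out of }v}R_e$$

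copies of $\mathbf a_v$. For a terminal on the edge $e$, put in $R_e-L_e$ copies.

Call a matching *local* if it sends every $\mathbf b_{er}$ to an end of $e$. A local matching defines a flow: $x_e-L_e$ points go to the head of $e$, and $R_e-x_e$ go to its tail. A nonterminal $v$ receives $n_v$ points plus its net inflow.

Let $H$ be the number of unmatched points of $\mathbf A$ at nonterminals. Then $x$ is a circulation exactly when $H=0$, and every circulation arises from a local matching. In particular, the zero circulation shows that local matchings exist. The number of points sent to terminals is a constant plus $H$.

Put $\theta=\varepsilon t/(4Q)$, and for now let $|t|\le T$, where $T$ is fixed in Step 4. Constants in $O(\cdot)$ may depend on everything except $\varepsilon$ and $t$. Expanding the rotation gives

$$|\mathbf a_v-e^{\mathrm i\theta}\mathbf b_{er}|^2-|\mathbf a_u-e^{\mathrm i\theta}\mathbf b_{er}|^2=\varepsilon(c_{er}-t\hat s_e)+O(\varepsilon^2).$$

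By convexity of $f_e$, it is cheapest, up to $O(\varepsilon^2)$, to send the points with the smallest $r$ to the head. Therefore the best local matching with flow $x$ costs

$$E_1+\varepsilon\Bigl(\alpha t+\sum_e\bigl(f_e(x_e)-t\hat s_ex_e\bigr)+PH\Bigr)+O(\varepsilon^2). \tag{4-3}$$

The rational numbers $E_1$ and $\alpha$ are independent of $x$ and $t$. The coefficient $\alpha$ is determined by $Q$, the ranges, and the positions $\mathbf a_v$. It does not depend on $P$ or $\varepsilon$.

**Step 4.** Let $E_0$ be the function (1-1) for the images of Step 3. For small $\varepsilon$, every $\mathbf b_{er}$ lies on its edge. Then $E_0$ has Lipschitz constant at most $W=2|\mathbf B|\max_v|\mathbf a_v|^2$, where $|\mathbf B|$ is the number of points. Put $T=2|\alpha|+4W+4$.

Choose $P$ larger than twice the absolute value of the sum in (4-3), for all $x$ within the ranges and all $|t|\le T$. The bracket in (4-3) is then minimized with $H=0$. By the last paragraph of Step 2, all optimal matchings are local when $\varepsilon$ is small and $|t|\le T$. With (4-2), we obtain

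$$\bigl|E_0(\theta)-E_1-\varepsilon(\alpha t+F(t))\bigr|\le\varepsilon\omega|t|+O(\varepsilon^2). \tag{4-4}$$

Write $\varepsilon=\delta^2$ with $\delta>0$ rational, and add the points

$$\mathbf b_\infty=4Q/\delta,\qquad\mathbf a_\infty=4Q/\delta+\mathrm i\delta\alpha/2.$$

A matching that does not pair them costs $\Omega(1/\varepsilon)$ at every angle. For $|t|\le T$, the pair costs $\varepsilon(t-\alpha/2)^2+O(\varepsilon^2)$. Put $E^*=E_1+\varepsilon\alpha^2/4$. For sufficiently small $\delta$, (4-4) gives

$$|E(\theta)-E^*-\varepsilon G(t)|\le\varepsilon\omega(1+|t|)\qquad(|t|\le T). \tag{4-5}$$

Now let $|t|\ge T$ and $|\theta|\le\pi$. Since $|e^{\mathrm i\theta}-1|\ge|\theta|/2$, the new pair costs at least $\varepsilon(|t|-|\alpha|)^2/4$. At angle $0$ it costs $\varepsilon\alpha^2/4$. Also $E_0(\theta)\ge E_0(0)-\varepsilon W|t|$. By the choice of $T$,

$$E(\theta)\ge E(0)+\varepsilon\qquad(|t|\ge T,\ |\theta|\le\pi). \tag{4-6}$$

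We take $\delta$ small enough that $\theta=\pi$ belongs to this case.

The constants were chosen in the order $Q,X_0,T,P,\delta$. Each is constrained only by explicit bounds of polynomial binary length in the preceding data. Hence both images, with their rational coordinates, are computed in time $2^{O(m+d\log M)}$.

**Proof of Theorems 1 and 2:** Put $E'=E^*+\varepsilon\eta/2$. Proposition 6, (4-5), and (4-6) yield two statements for $|\theta|\le\pi$.

- If $t$ is a sample whose bits satisfy the formula, then $E(\theta)\le E^*+\varepsilon\eta/5$.
- Unless $t$ is good and its bits satisfy the formula, $E(\theta)\ge E^*+4\varepsilon\eta/5$.

Separate coincident points by rational displacements of polynomial binary length, so small that no matching changes its cost by more than $\varepsilon\eta/10$ at any angle. Then $E<E'$ in the first case, and $E>E'$ in the second.

For a formula with $M_0$ variables, take $m=\lceil\sqrt{M_0\log M_0}\,\rceil$ and $d=\lceil M_0/m\rceil$, leaving any surplus bits unused. The construction takes time $2^{O(\sqrt{M_0\log M_0})}$, and $\min E\le E'$ exactly when the formula is satisfiable. An algorithm as in Theorem 2 would therefore decide satisfiability in time $2^{o(M_0)}$. This proves Theorem 2.

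For Theorem 1, take the empty formula. Then $E<E'$ at the angles of all $2^M$ samples. Each of the two arcs joining two such angles contains an angle with $E>E'$. For one arc this is Lemma 4(a), and the other arc contains the angle $\pi$. Thus the set where $E<E'$ has at least $2^M$ components, and each contains a local minimum.

The cost of a fixed matching has the form $A-B\cos(\theta-\theta_0)$, so the set where it is below $E'$ is connected. On that set $E<E'$ as well. Hence no matching is optimal at two sample angles, and every set of representatives has at least $2^M$ members.

Finally, let $M_0=\lceil C\log^2n/\log\log n\rceil$, with logarithms to base $2$. If $C$ is small enough and $n$ is large, the images have at most $n$ points, while $2^M\ge n^{C\log n/\log\log n}$. □

We close with two remarks on the scope of the result.

First, the number $s$ of spurious points must grow. Applying the bound of [2] to every $k$-point subset of $\mathbf A$ gives a set of at most $\binom{k+s}{s}k(k-1)$ representatives, which is polynomial for fixed $s$.

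Second, the construction uses distances of very different sizes, and Theorem 2 concerns the exact optimum with translation and scale fixed. We make no claim about coordinates on a grid of polynomial size, or about optimizing the translation as well.

## 5. References

[1] R. Ben-Avraham, M. Henze, R. Jaume, B. Keszegh, O. E. Raz, M. Sharir, and I. Tubis, Partial-matching and Hausdorff RMS distance under translation: combinatorics and algorithms, arXiv:1411.7273, 2014.

[2] S. S. Bhattacharjee, D. Campbell, and R. Shome, Rubix: global correspondence-free point set alignment through assignment geometry, arXiv:2610.10408, 2026.

[3] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[4] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935, 2013.

[5] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*, 2019.

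[6] P. Hrubeš and A. Yehudayoff, Shadows of Newton polytopes, *Electronic Colloquium on Computational Complexity*, Report TR20-189, 2020.

[7] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* **62**, 2001, 367–375.

[8] G. J. Minty, Monotone networks, *Proceedings of the Royal Society of London A* **257**, 1960, 194–212.

[9] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, *Journal of Computer and System Sciences* **63**, 2001, 253–267.

[10] P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization* **1**, 1991, 15–22.

[11] G. Rote, Partial least-squares point matching under translations, *26th European Workshop on Computational Geometry*, Dortmund, 2010, 249–251.

[12] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* **5**, 1973, 255–266.

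[13] K. Zikan, An efficient exact algorithm for the "least-squares" image registration problem, Technical Report SOL 89-5, Department of Operations Research, Stanford University, May 1989.
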